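\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\spec}{spec}

\title{Folding the unitary Brownian motion: half-integer Jacobi processes and isospectral groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the eigenvalues of the real part of a Brownian motion in $U(N)$ started at the identity form, as a process and up to an affine change of variable, the union of two independent Jacobi particle systems with parameters $\pm 1/2$. When $N$ is even, one of them is the system whose moments Demni and Hamdi summed by means of Carlitz's identity. A Jacobi system with two equal parameters and a symmetric starting configuration splits in a similar way. When $N=2m+1\geq 3$, our method shows that the Casimir operators of the subgroups $U(2m+1)$ and $SO(2m+2)\times Sp(m)$ of $SU(4m+2)$ have the same spectrum in every finite-dimensional representation. This extends a theorem of An, Yu and Yu on their kernels. The two subgroups turn out to be Laplace isospectral for the induced bi-invariant metrics, and $SU(4m+2)$ carries pairs of isospectral naturally reductive metrics which are not locally isometric.
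\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, reminder and main results}

\subsection{Superposition identities for random matrices}
Some random spectra break into two independent pieces once they are folded along an axis of symmetry. Rains showed that the real parts of the eigenvalues of a Haar unitary matrix of size $N$ are distributed as those of two independent Haar matrices, one in each component of $O(N+1)$ (\cite{Rai}). On the orthogonal side, one discards the forced eigenvalues $\pm1$ and keeps one eigenvalue in each conjugate pair. The analogue for Hermitian ensembles with an even weight is due to Forrester (\cite{For}, see also \cite{Ede-LaC}). These results rest on separating even functions from odd ones in a determinant.

For odd $N=2m+1$, the same identity arose in representation theory. An, Yu and Yu proved that $U(2m+1)$ and $SO(2m+2)\times Sp(m)$, suitably embedded in $SU(4m+2)$, have the same \emph{dimension datum}: their spaces of invariants have equal dimensions in every representation of $SU(4m+2)$ (\cite{AYY}). Yu later extended this from invariants to certain self-dual isotypic components (\cite{Yu}).

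All these statements concern invariant measures. On the dynamical side, the closest work we know is \cite{Lie-Wan}, where the correlation kernels of nonintersecting Brownian bridges between two walls are related to the even and odd parts of kernels on the circle.

\subsection{The Hermitian Jacobi process and Jacobi systems}
In this paper, Brownian motion in a compact group has generator $\Delta/2$. The metric is given by $\tr(\xi\eta^*)$ on $U(N)$, and by $\frac12\tr(\xi\eta^*)$ on $O(n)$, on $Sp(m)\subset SU(2m)$ and on $SU(2N)$. With these choices, the eigenangles are orthonormal coordinates on the maximal tori of $U(N)$, $SO(n)$ and $Sp(m)$.

For real $r,s>-1$, set
\begin{equation*}
\ell^{r,s}:=x(1-x)\partial_x^2+[r+1-(r+s+2)x]\partial_x,\qquad
\mathcal L^{r,s,m}:=\sum_{i=1}^m\ell^{r,s}_{x_i}+2\sum_{i\neq j}\frac{x_i(1-x_i)}{x_i-x_j}\partial_{x_i}.
\end{equation*}
The operator $\mathcal L^{r,s,m}$ acts on the algebra $\mathcal S_m$ of symmetric polynomials in $m$ variables and does not raise the degree. By a \emph{Jacobi system with parameters $(r,s,m)$} we mean a continuous process $X$, valued in the multisets of $m$ points of $[0,1]$, such that
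\begin{equation*}
f(X_t)-\int_0^t\mathcal L^{r,s,m}f(X_u)\,du
\end{equation*}
is a martingale for every $f\in\mathcal S_m$. Such a process exists for any starting point, since the corresponding stochastic differential system has a $[0,1]$-valued solution with no collision at positive times (\cite{Gra-Mal}, Corollary 6.7). Its law is unique by Lemma \ref{Multi} below.

The basic example is the Hermitian Jacobi process $J_t=\Theta_t\Theta_t^*$, where $\Theta_t$ is the $m\times p$ corner of a Brownian motion in $U(d)$ and $m\leq \min(p,d-p)$. Its eigenvalues form a Jacobi system with the integer parameters $r=p-m$ and $s=d-p-m$ (see \cite{Del-Dem}).

\subsection{Moments at the Carlitz parameters}
Let $X$ start at $\{1,\dots,1\}$, put $d=r+s+2m$ and write
\begin{equation*}
M_n^{(r,s,m)}(t):=\mathbb E\sum_{x\in X_{t/d}}x^n .
\end{equation*}
These moments were expressed in \cite{DHS} through balanced ${}_4F_3$ series. Demni and Hamdi noticed in \cite{DH1} that Carlitz's identity sums these series when $p=m+1/2$ and $d=2m$, that is, when $(r,s)=(1/2,-1/2)$. For $n\le m$, say, their Corollary 1 reads
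\begin{equation}\label{Carlitz}
M_n^{(1/2,-1/2,m)}(t)-M_n^{(1/2,-1/2,m)}(\infty)=\frac1{4^n}\sum_{h=1}^n\binom{2n}{n-h}\sum_{j=0}^{h-1}\frac{2m-2j-1}{2m+h-2j-1}\,b_{h,j}(t),
\end{equation}
where
\begin{equation*}
b_{h,j}(t):=(-1)^j\binom{h-1}{j}\binom{2m+h-j-1}{h}e^{-h(2m+h-2j-1)t/(2m)}.
\end{equation*}
They also observed that $\sum_jb_{h,j}(t)$ is Biane's expression for $\mathbb E\tr(Y_{t/m}^h)$, where $Y$ is a Brownian motion in $U(2m)$ started at the identity (\cite{Bia}). Letting $m\to\infty$, they recovered the main result of \cite{DHH}: at any fixed time $t$, the free Jacobi process with $(\lambda,\theta)=(1,1/2)$ is distributed as $(2+y_{2t}+y_{2t}^*)/4$, where $y$ is the free unitary Brownian motion.

No matrix has $m+1/2$ columns, and in \cite{DH1} this value serves as a computational device. Yet \eqref{Carlitz} ties it, already at finite size, to a unitary group whose rank is twice the number of particles. This prompts the following question.
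\begin{center}
\emph{Is the Jacobi system with the Carlitz parameters a piece of the unitary Brownian motion?}
\end{center}

\subsection{Main results}
The answer is that it is one half of it, and that the other half is independent. Throughout, $N\geq2$,
\begin{equation*}
a:=\lceil N/2\rceil,\qquad b:=\lfloor N/2\rfloor,
\end{equation*}
and spectra and unions are counted with multiplicities.

\begin{teo}\label{Main}
Let $Y$ be a Brownian motion in $U(N)$ started at a deterministic matrix with eigenvalues $e^{iz_1},\dots,e^{iz_a},e^{-iz_1},\dots,e^{-iz_b}$, for instance at the identity. Then, as processes,
\begin{equation*}
\left(\spec\frac{2I+Y_{2t}+Y_{2t}^*}{4}\right)_{t\geq0}\overset{\rm law}{=}\left(X_t^+\cup X_t^-\right)_{t\geq0},
\end{equation*}
where $X^+$ and $X^-$ are independent Jacobi systems started at $\{\cos^2(z_j/2)\}_{j\leq a}$ and $\{\cos^2(z_j/2)\}_{j\leq b}$. Their respective parameters are
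\begin{equation*}
\begin{cases}
(1/2,-1/2,m)\ \text{ and }\ (-1/2,1/2,m), & N=2m,\\
(-1/2,-1/2,m+1)\ \text{ and }\ (1/2,1/2,m), & N=2m+1.
\end{cases}
\end{equation*}
\end{teo}

Rains's identity is the limit $t\to\infty$ of the one-time marginal. The authors of \cite{DH1} also discuss the choice $p=m+1/2$ with arbitrary $d$. It comes from folding the Jacobi system itself.

\begin{teo}\label{Quad}
Let $s>-1$ and let $X$ be a Jacobi system with parameters $(s,s,N)$ and a deterministic starting point such that $2X_0-1=\{z_1,\dots,z_a,-z_1,\dots,-z_b\}$. Then, as processes,
\begin{equation*}
\left(\{(2x-1)^2:\ x\in X_{t/4}\}\right)_{t\geq0}\overset{\rm law}{=}\left(X_t^+\cup X_t^-\right)_{t\geq0},
\end{equation*}
where $X^+$ and $X^-$ are independent Jacobi systems with parameters $(-1/2,s,a)$ and $(1/2,s,b)$, started at $\{z_j^2\}_{j\leq a}$ and $\{z_j^2\}_{j\leq b}$.
\end{teo}

For example, let $J$ be a Hermitian Jacobi process of size $2m$ with $p=d/2$, started at a projection of rank $m$. Then the spectrum of $(2J_{t/4}-I)^2$ splits into two systems started at $\{1,\dots,1\}$, with $r=\pm1/2$. A related identity for free Jacobi processes is studied in \cite{DH2}.

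For odd $N=2m+1$, Theorem \ref{Main} has consequences outside probability. Consider the subgroups
\begin{equation*}
H_1:=\{\mathrm{diag}(U,\overline U):\ U\in U(N)\},\qquad H_2:=SO(2m+2)\times Sp(m)
\end{equation*}
of $SU(2N)$, the second one being embedded block diagonally. The induced metrics are those fixed above. Let $\mathfrak h_i$ be the Lie algebra of $H_i$, and let $C_i:=-\sum_k\xi_k^2$ be its Casimir element, where $(\xi_k)$ is an orthonormal basis of $\mathfrak h_i$. The half-sums of positive roots are
\begin{equation*}
\rho_1=(m,m-1,\dots,-m),\qquad \rho_2=(m,\dots,1,0\,;\,m,\dots,1).
\end{equation*}
We define the \emph{type} of the irreducible representation of $H_i$ with highest weight $\lambda$ as the multiset of the absolute values of the $N$ entries of $\lambda+\rho_i$.

\begin{teo}\label{Rep}
Let $N=2m+1\geq3$.
\begin{enumerate}
\item The Brownian motions in $H_1$ and $H_2$ started at the identity have eigenvalue processes with the same law. The same is true of their Riemannian distances to the identity.
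\item Let $\pi$ be a finite-dimensional representation of $SU(2N)$ and let $\omega$ be a multiset of $N$ nonnegative integers. Then the $H_i$-constituents of $\pi$ of type $\omega$ have the same total dimension for $i=1$ and $i=2$. In particular, $\pi(C_1)$ and $\pi(C_2)$ have the same eigenvalues with the same multiplicities.
\end{enumerate}
\end{teo}

The equality of dimension data in \cite{AYY} is the case of the eigenvalue zero. It was used there to show that the quotients $SU(2N)/H_i$ are isospectral. Theorem \ref{Rep} yields isospectral metrics on the groups themselves. For $c>0$, let $g_{i,c}$ be the left-invariant metric on $SU(2N)$ obtained by multiplying the bi-invariant one by $c$ on $\mathfrak h_i$ and leaving it unchanged on $\mathfrak h_i^\perp$. Such metrics are naturally reductive (\cite{DAt-Zil}). Below, isospectrality refers to the Laplacian on functions.

\begin{teo}\label{Iso}
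Let $N=2m+1\geq3$.
\begin{enumerate}
\item With the bi-invariant metrics above, $U(2m+1)$ and $SO(2m+2)\times Sp(m)$ are isospectral. They are not locally isometric: only the second one has positive Ricci curvature.
\item For every $c>0$, the metrics $g_{1,c}$ and $g_{2,c}$ on $SU(4m+2)$ are isospectral. They are not locally isometric unless $c=1$.
\end{enumerate}
\end{teo}

Isospectral compact Lie groups go back to Milnor's flat tori, which are of course locally isometric (\cite{Mil}). Schueth constructed continuous isospectral families of left-invariant metrics on simple groups (\cite{Sch}). Gordon and Sutton proved that a naturally reductive left-invariant metric on a compact simple group is spectrally isolated among such metrics, and that isospectral sets of compact symmetric spaces are finite (\cite{Gor-Sut}). Theorem \ref{Iso} shows that in neither of these two classes does the spectrum determine the local geometry. We have not seen these examples recorded, although the equality of heat traces behind part (1) can be viewed as a case of the classical even/odd factorization of Hankel determinants.

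Here is the plan. Section 2 realizes the four systems with $r,s=\pm1/2$ in classical groups. Section 3 proves Theorems \ref{Main} and \ref{Quad} and draws two corollaries. Theorems \ref{Rep} and \ref{Iso} are proved in Sections 4 and 5. Section 6 discusses the limits of the method.

\section{Half-integer parameters and classical groups}
We shall only apply generators to polynomials. This allows us to handle degenerate starting points, such as the identity, without transition densities.

\begin{lem}\label{Multi}
Let $\mathcal A$ be an algebra of continuous functions on a compact metric space. Let $\mathcal L$ be a linear operator on $\mathcal A$ such that every element lies in a finite-dimensional invariant subspace, and set $P_t:=e^{t\mathcal L}$. Let $X$ be a continuous process started at $x$ such that $f(X_t)-\int_0^t\mathcal Lf(X_u)du$ is a martingale for all $f\in\mathcal A$. Then, for $0\leq t_1\leq\dots\leq t_k$ and $f_1,\dots,f_k\in\mathcal A$,
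\begin{equation}\label{MultiTime}
\mathbb E\prod_{i=1}^kf_i(X_{t_i})=P_{t_1}\Big(f_1P_{t_2-t_1}\big(f_2\cdots P_{t_k-t_{k-1}}f_k\big)\Big)(x).
\end{equation}
\end{lem}
\begin{proof}
Fix $u\geq0$ and an event $E$ in the past $\mathcal F_u$. On any finite-dimensional invariant subspace, the linear forms $\mu_t(f):=\mathbb E[f(X_{u+t}){\bf 1}_E]$ satisfy $\mu_t'=\mu_t\circ\mathcal L$. Hence $\mu_t=\mu_0\circ P_t$, that is,
\begin{equation}\label{Cond}
\mathbb E[f(X_{u+t})\mid\mathcal F_u]=P_tf(X_u).
\end{equation}
Successive conditioning gives \eqref{MultiTime}.
\end{proof}

The next lemma collects the changes of variable we need. If $\phi$ is a function of one variable and $f$ is a function of several variables, then $f\circ\phi$ means that $\phi$ is applied to each coordinate.

\begin{lem}\label{Table}
Let $D,\phi,e$ and the Jacobi parameters be given by one row of the following table:
\begin{equation*}
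\begin{array}{c|c|c|c}
D&\phi(z)&e(z)&\text{parameters}\\ \hline
\partial_z^2&\cos^2(z/2)&1&(-1/2,-1/2)\\
\partial_z^2&\cos^2(z/2)&\sin z&(1/2,1/2)\\
\partial_z^2&\cos^2(z/2)&\cos(z/2)&(1/2,-1/2)\\
\partial_z^2&\cos^2(z/2)&\sin(z/2)&(-1/2,1/2)\\
\frac14[(1-z^2)\partial_z^2-2(s+1)z\partial_z]&z^2&1&(-1/2,s)\\
\frac14[(1-z^2)\partial_z^2-2(s+1)z\partial_z]&z^2&z&(1/2,s)
\end{array}
\end{equation*}
Denote these parameters by $(r,s)$ and set
\begin{equation*}
w_{e,m}(z):=\prod_{j=1}^me(z_j)\prod_{i<j}\big(\phi(z_j)-\phi(z_i)\big)=\det\big[e(z_j)\phi(z_j)^{k-1}\big]_{j,k=1}^m.
\end{equation*}
Then there is a constant $\kappa$ such that, for all $f\in\mathcal S_m$,
\begin{equation}\label{Conj}
\sum_{j=1}^mD_{z_j}\big[w_{e,m}\cdot(f\circ\phi)\big]=w_{e,m}\cdot\big[(\mathcal L^{r,s,m}-\kappa)f\big]\circ\phi .
\end{equation}
\end{lem}
\begin{proof}
Take first $m=1$. In rows one and five, \eqref{Conj} with $\kappa=0$ is the chain rule; in row one, use $\phi'^2=\phi(1-\phi)$ and $\phi''=1/2-\phi$. In the other rows $e$ is an eigenfunction of $D$, which accounts for the constant. The cross term in Leibniz's rule adds to the drift, in the variable $x=\phi(z)$, the quantity $1-2x$, $1-x$, $-x$ or $1-x$ in row two, three, four or six respectively. Adding $1-x$ raises $r$ by one, and adding $-x$ raises $s$ by one. This settles the case $m=1$.

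Now let $V(x):=\prod_{i<j}(x_j-x_i)$. The polynomial $\sum_i\ell^{r,s}_{x_i}V$ is antisymmetric and its degree is at most that of $V$, so it equals $-\kappa_0V$ for some constant $\kappa_0$. Leibniz's rule then gives
\begin{equation}\label{Doob}
\mathcal L^{r,s,m}f=V^{-1}\Big(\sum_i\ell^{r,s}_{x_i}+\kappa_0\Big)(Vf).
\end{equation}
Applying the case $m=1$ to each variable of the polynomial $Vf$, we obtain \eqref{Conj}.
\end{proof}

Recall that on a compact connected group, the Laplacian multiplies the character of highest weight $\lambda$ by $|\rho|^2-|\lambda+\rho|^2$. By Weyl's character formula, any finite linear combination $f$ of characters therefore satisfies
\begin{equation}\label{Radial}
\Delta f=w^{-1}\Big(\sum_j\partial_{z_j}^2+|\rho|^2\Big)(wf)
\end{equation}
on the maximal torus, where $w$ is the Weyl denominator and the coordinates $z_j$ are orthonormal. The following consequence is standard.

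\begin{pro}\label{Models}
Let $R$ be a Brownian motion in $SO(2m)$, in $Sp(m)$, in $SO(2m+1)$, or in the component of determinant $-1$ of $O(2m+1)$. Denote its eigenvalues by $e^{\pm iz_j(t)}$, $1\le j\le m$, leaving out the forced eigenvalue $\pm 1$ in the last two cases. Then $\{\cos^2(z_j(2t)/2)\}_{j\le m}$ is a Jacobi system, and $(r,s)$ equals $(-1/2,-1/2)$, $(1/2,1/2)$, $(-1/2,1/2)$ or $(1/2,-1/2)$ respectively.
\end{pro}
\begin{proof}
Up to constants, the Weyl denominators of the first three groups are $w_{e,m}$ with $e=1$, $\sin z$ and $\sin(z/2)$. For $f\in\mathcal S_m$, the function $f\circ\phi$ is a trigonometric polynomial invariant under the Weyl group, hence a combination of characters. By \eqref{Conj} and \eqref{Radial}, $\Delta(f\circ\phi)=(\mathcal L^{r,s,m}f)\circ\phi$. Indeed, the constants must cancel since $\Delta1=0$. This gives the martingale property. In the fourth case, $-R$ is a Brownian motion in $SO(2m+1)$. Replacing $R$ by $-R$ replaces $x$ by $1-x$, which exchanges $r$ and $s$.
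\end{proof}

\begin{rem}
In particular, the system in \eqref{Carlitz} is that of a Brownian motion in $O(2m+1)$ started at a hyperplane reflection.
\end{rem}

\section{The splitting: proofs of Theorems \ref{Main} and \ref{Quad}}
We treat both theorems at once. We use rows one and two of Lemma \ref{Table} for Theorem \ref{Main} with $N$ odd, rows three and four for Theorem \ref{Main} with $N$ even, and rows five and six for Theorem \ref{Quad}. In each case the two rows share $D$ and the even function $\phi$. We write $e_+$ for the function $e$ of the first row, which is even, and $e_-$ for that of the second, which is odd. Set $\mathcal D:=\sum_{j=1}^ND_{z_j}$.

Let $Z$ denote the process before folding, and define $\mathcal A$ and $A_0$ as follows.
\begin{itemize}
\item For Theorem \ref{Main}, $Z_t$ is the multiset of the eigenangles of $Y_{2t}$ modulo $2\pi$, $\mathcal A$ is the algebra of symmetric Laurent polynomials in the $e^{iz_j}$, and $A_0:=\prod_{i<j}\sin((z_j-z_i)/2)$.
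\item For Theorem \ref{Quad}, $Z_t:=2X_{t/4}-1$, $\mathcal A$ is the algebra of symmetric polynomials in the $z_j$, and $A_0:=\prod_{i<j}(z_j-z_i)$.
\end{itemize}
In the second case, $D$ is $\frac14\ell^{s,s}$ written in the variable $z=2x-1$. Thus, by \eqref{Radial} or \eqref{Doob}, Lemma \ref{Multi} applies to $Z$ with
\begin{equation}\label{Gen}
\mathcal Lf=A_0^{-1}(\mathcal D+\kappa')(A_0f),\qquad f\in\mathcal A,
\end{equation}
where $\kappa'$ is the constant such that $\mathcal DA_0=-\kappa'A_0$.

On the other side, let $\mathcal B:=\mathcal S_a\otimes\mathcal S_b$ be the algebra of polynomials in $N$ variables which are symmetric in the first $a$ variables and in the last $b$ variables. It contains $\mathcal S_N$. Let $\mathcal L'$ be the sum of the generators of $X^+$ and $X^-$, acting on these two blocks of variables, and set $P_t':=e^{t\mathcal L'}$. By independence, the pair $(X^+,X^-)$ satisfies \eqref{Cond} with the semigroup $P'_t$, hence also \eqref{MultiTime}.

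The proof has three steps:
\begin{enumerate}
\item Build a linear map $\Lambda:\mathcal B\to\mathcal A$ by antisymmetrization.
\item Show that it intertwines the two semigroups and commutes with the functions of the folded spectrum.
\item Show that, at the starting point, it reduces to an evaluation.
\end{enumerate}
This follows the pattern of the criterion of Rogers and Pitman (\cite{Rog-Pit}), except that $\Lambda$ does not preserve positivity.

\subsection{First step}
For a function $h$ of $N$ variables, write
\begin{equation*}
\Alt h:=\sum_{\sigma\in S_N}\mathrm{sgn}(\sigma)\,h(z_{\sigma(1)},\dots,z_{\sigma(N)}).
\end{equation*}
For $\Psi\in\mathcal B$, define
\begin{equation}\label{Link}
B:=w_{e_+,a}(z_1,\dots,z_a)\,w_{e_-,b}(z_{a+1},\dots,z_N),\qquad A:=\Alt B,\qquad
\Lambda\Psi:=\frac{\Alt\big[B\cdot(\Psi\circ\phi)\big]}{A}.
\end{equation}

\begin{lem}\label{Denominator}
The function $A$ is a nonzero constant multiple of $A_0$, and $\Lambda$ maps $\mathcal B$ into $\mathcal A$.
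\end{lem}
\begin{proof}
By Laplace's expansion, $A$ is $a!\,b!$ times the determinant of the $N$ functions
\begin{equation*}
e_+\phi^k\quad(0\leq k<a),\qquad e_-\phi^k\quad(0\leq k<b),
\end{equation*}
evaluated at $z_1,\dots,z_N$. These functions are linearly independent. In the unitary case they belong to the $N$-dimensional space spanned by the $e^{ikz}$ with $k\in\frac{N-1}2+\mathbb Z$ and $|k|\leq\frac{N-1}2$. In the Jacobi case they are the monomials of degree less than $N$. Vandermonde's formula gives the first claim.

The numerator of $\Lambda\Psi$ is antisymmetric. In the Jacobi case it is a polynomial. In the unitary case it is a combination of exponentials whose frequencies lie in $(\frac{N-1}2+\mathbb Z)^N$. In both cases, it is the product of $A_0$ and an element of $\mathcal A$.
\end{proof}

\subsection{Second step}
\begin{lem}\label{Inter}
For all $\Psi\in\mathcal B$, $F\in\mathcal S_N$ and $t\geq0$,
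\begin{equation*}
\Lambda1=1,\qquad \Lambda(F\Psi)=(F\circ\phi)\,\Lambda\Psi,\qquad P_t\Lambda\Psi=\Lambda P_t'\Psi .
\end{equation*}
\end{lem}
\begin{proof}
The first identity is the definition of $A$. The second holds because the symmetric factor $F\circ\phi$ can be taken out of $\Alt$. For the third one, apply Lemma \ref{Table} to both blocks of variables. There is a constant $\kappa$ such that
\begin{equation*}
(\mathcal D+\kappa)\big[B\cdot(\Psi\circ\phi)\big]=B\cdot(\mathcal L'\Psi)\circ\phi .
\end{equation*}
Since $\mathcal D$ commutes with permutations of the variables, antisymmetrization gives
\begin{equation*}
(\mathcal D+\kappa)(A\,\Lambda\Psi)=A\,\Lambda\mathcal L'\Psi .
\end{equation*}
Taking $\Psi=1$ shows that $\kappa=\kappa'$. By \eqref{Gen} and Lemma \ref{Denominator}, it follows that $\mathcal L\Lambda=\Lambda\mathcal L'$. It remains to exponentiate this relation on a finite-dimensional $\mathcal L'$-invariant subspace containing $\Psi$.
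\end{proof}

\subsection{Third step}
\begin{lem}\label{Eval}
For all real $z_1,\dots,z_a$ and all $\Psi\in\mathcal B$,
\begin{equation}\label{Start}
(\Lambda\Psi)(z_1,\dots,z_a,-z_1,\dots,-z_b)=\Psi\big(\phi(z_1),\dots,\phi(z_a);\,\phi(z_1),\dots,\phi(z_b)\big).
\end{equation}
\end{lem}
\begin{proof}
Each term of $\Alt$ distributes the $N$ arguments between the two blocks. If both members of a pair $(z_j,-z_j)$ fall in the same block, then $B$ vanishes because $\phi$ is even. In every other term, each of the $b$ pairs has exactly one member in the second block, and this fills that block. In all such terms, $\Psi\circ\phi$ equals the right-hand side of \eqref{Start}. This common value factors out of the numerator in \eqref{Link}, which proves \eqref{Start} whenever $A$ does not vanish at the given point. By Lemma \ref{Denominator}, this is the case for a dense set of $(z_1,\dots,z_a)$, and both sides of \eqref{Start} are continuous.
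\end{proof}

We can now finish the proofs. Let $F_1,\dots,F_k\in\mathcal S_N$ and $0\le t_1\leq\dots\leq t_k$, and set
\begin{equation*}
\Psi:=P'_{t_1}\Big(F_1P'_{t_2-t_1}\big(F_2\cdots P'_{t_k-t_{k-1}}F_k\big)\Big)\in\mathcal B.
\end{equation*}
Lemma \ref{Inter} allows us to move $\Lambda$ through every factor of this expression. Comparing the result with \eqref{MultiTime} for $Z$, we get
\begin{equation}\label{AnyStart}
\mathbb E\prod_{i=1}^kF_i\big(\phi(Z_{t_i})\big)=(\Lambda\Psi)(Z_0).
\end{equation}
By Lemma \ref{Eval}, and by \eqref{MultiTime} for the pair $(X^+,X^-)$, the right-hand side equals
\begin{equation*}
\Psi(X_0^+;X_0^-)=\mathbb E\prod_{i=1}^kF_i\big(X^+_{t_i}\cup X^-_{t_i}\big).
\end{equation*}
Symmetric polynomials are dense among the continuous functions on $[0,1]^N/S_N$. The continuous processes $\phi(Z)$ and $X^+\cup X^-$ therefore have the same finite-dimensional distributions, hence the same law. Since $\phi(Z)$ is the folded process of either statement, Theorems \ref{Main} and \ref{Quad} are proved.\qed

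\subsection{Moments and hitting times}
We first return to \eqref{Carlitz}.

\begin{cor}
Let $Y$ be a Brownian motion in $U(2m)$ started at the identity. For all $m,n\geq1$ and $t\geq0$,
\begin{equation*}
M_n^{(1/2,-1/2,m)}(t)+M_n^{(-1/2,1/2,m)}(t)=\frac{2m}{4^n}\binom{2n}{n}+\frac{2}{4^n}\sum_{h=1}^n\binom{2n}{n-h}\,\mathbb E\tr\big(Y_{t/m}^h\big).
\end{equation*}
\end{cor}
\begin{proof}
Both systems have $d=2m$. Apply Theorem \ref{Main} at time $t/(2m)$ and expand $(2I+Y+Y^*)^n=Y^{-n}(I+Y)^{2n}$. The powers $h$ and $-h$ contribute equally, since $\overline Y$ has the same law as $Y$.
\end{proof}

Thus the rational factor which separates \eqref{Carlitz} from Biane's sum disappears at finite size, once the missing half of the spectrum is added. The next corollary needs the equality in law of whole trajectories.

\begin{cor}
For Brownian motions started at the identity, the first time at which $-1$ is an eigenvalue has the same law in $U(N)$ and in $SO(N+1)$.
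\end{cor}
\begin{proof}
The eigenvalue $-1$ corresponds to the point $x=0$. One of the two systems in Theorem \ref{Main} has $r=-1/2$, and it is the system of $SO(N+1)$ by Proposition \ref{Models}. It suffices to show that the other one, say $X$, which has $m$ particles and $r=1/2$, never reaches $0$.

Put $u:=x_1\cdots x_m$ and $v:=\sum_i\prod_{j\neq i}x_j$. A direct computation gives
\begin{equation*}
\mathcal L^{r,s,m}u=(r+1)v-m(r+s+m+1)u,\qquad \mathcal L^{r,s,m}(u^2)-2u\mathcal L^{r,s,m}u=2u(v-mu).
\end{equation*}
As long as $u(X_t)>0$, It\^o's formula shows that $\log u(X_t)$ has drift $rv/u-m(r+s+m)\geq-m(r+s+m)$. Let $T_\delta$ be the first time at which $u(X_t)=\delta\in(0,1)$. Since $u(X_0)=1$ and $\log u\leq0$, optional stopping gives
\begin{equation*}
\mathbb P(T_\delta\leq t)\log(1/\delta)\leq m(r+s+m)t.
\end{equation*}
Letting $\delta\to0$ proves the claim.
\end{proof}

\section{Representations of $SU(4m+2)$: proof of Theorem \ref{Rep}}
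In this section and the next one, $N=2m+1\geq3$, $\phi(z)=\cos^2(z/2)$, $e_+=1$ and $e_-=\sin z$. The maximal tori of $H_1$ and $H_2$ are both isometric to $\mathbb R^N/2\pi\mathbb Z^N$, and the element with coordinates $z$ has eigenvalues $e^{\pm iz_1},\dots,e^{\pm iz_N}$. Both Weyl groups act by signed permutations. Up to constants, the Weyl denominators of $H_1$ and $H_2$ are the functions $A$ and $B$ of \eqref{Link}.

\subsection{Eigenvalues and distances}
The multiset $\{e^{\pm iz_j}\}$ is a continuous function of the multiset $\{\phi(z_j)\}$. A Brownian motion in $H_2$ is a pair of independent Brownian motions in $SO(2m+2)$ and $Sp(m)$. By Proposition \ref{Models}, its multiset $\{\phi(z_j(2t))\}$ is the union of two independent Jacobi systems with parameters $(-1/2,-1/2,m+1)$ and $(1/2,1/2,m)$, all of whose particles start at $1$. By Theorem \ref{Main}, the corresponding process for $H_1$ has the same law.

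The geodesics issued from the identity are the one-parameter subgroups, and each of them is conjugate into the maximal torus. In both groups, the squared distance to the identity is therefore $\sum_jz_j^2$, where the $z_j$ are chosen in $[-\pi,\pi]$. This is the same function of the eigenvalues in both cases, and part (1) follows.

\subsection{Types and Casimir operators}
Two elements of $SU(2N)$ with the same eigenvalues are conjugate. Hence the character of $\pi$ restricts to the same trigonometric polynomial on both tori. This polynomial is invariant under signed permutations, so it equals $F\circ\phi$ for some $F\in\mathcal S_N$.

Let $\chi_{i,\omega}$ be the character of the sum of the $H_i$-constituents of $\pi$ of type $\omega$. Let $\Pi_\omega$ be the Fourier projection onto the exponentials $e^{i\langle k,z\rangle}$ with $\{|k_1|,\dots,|k_N|\}=\omega$. It commutes with signed permutations of the variables. By Weyl's formula, an irreducible character times the Weyl denominator only contains frequencies which are signed permutations of $\lambda+\rho_i$. Consequently,
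\begin{equation*}
\chi_{1,\omega}=\frac{\Pi_\omega[A\cdot(F\circ\phi)]}{A},\qquad
\chi_{2,\omega}=\frac{\Pi_\omega[B\cdot(F\circ\phi)]}{B}.
\end{equation*}
The function $B$ is even in each of the first $a$ variables and odd in each of the others. So the trigonometric polynomial $\chi_{2,\omega}$ is even in every variable. It is also symmetric within each block, whence $\chi_{2,\omega}=\Psi\circ\phi$ for some $\Psi\in\mathcal B$. Since $\Pi_\omega$ commutes with $\Alt$,
\begin{equation*}
\Lambda\Psi=\frac{\Alt\Pi_\omega[B\cdot(F\circ\phi)]}{A}=\frac{\Pi_\omega[A\cdot(F\circ\phi)]}{A}=\chi_{1,\omega}.
\end{equation*}
Lemma \ref{Eval} at $z=0$ now gives $\chi_{1,\omega}(0)=\Psi(1,\dots,1)=\chi_{2,\omega}(0)$, which is the required equality of dimensions.

Finally, $C_i$ acts on a constituent of type $\omega$ by the scalar $\sum_{k\in\omega}k^2-|\rho_i|^2$, and $|\rho_1|=|\rho_2|$. This proves part (2).\qed

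\section{On isospectral metrics: proof of Theorem \ref{Iso}}
We shall need the eigenvalues of $C_i$ in the adjoint representation $\mathfrak h_i$. The center contributes the eigenvalue $0$, and a simple ideal with highest root $\lambda$ contributes $|\lambda+\rho_i|^2-|\rho_i|^2$. This gives
\begin{equation}\label{Adjoint}
\begin{array}{c|cc|cc}
&\text{center of }\mathfrak h_1&\mathfrak{su}(N)&\mathfrak{so}(2m+2)&\mathfrak{sp}(m)\\ \hline
\text{eigenvalue}&0&2N&2N-2&2N+2\\
\text{dimension}&1&N^2-1&N(N+1)/2&N(N-1)/2
\end{array}
\end{equation}
When $m=1$, both simple ideals of $\mathfrak{so}(4)$ give the value $4=2N-2$.

\subsection{The bi-invariant metrics}
Let $k_t^i$ be the density, with respect to the Haar probability measure, of the Brownian motion in $H_i$ started at the identity. By homogeneity, $k_t^i(I)$ is the trace of $e^{t\Delta/2}$ on $L^2(H_i)$.

Let $O_\delta$ be the set of matrices in $SU(2N)$ whose eigenvalues all lie at distance less than $\delta$ from $1$. By Theorem \ref{Rep} (1), the integral of $k_t^i$ over $O_\delta\cap H_i$ does not depend on $i$. As $t\to\infty$, $k_t^i$ tends uniformly to $1$ because $H_i$ is connected. So the Haar measure of $O_\delta\cap H_i$, which is positive, does not depend on $i$ either. Dividing the first quantity by the second and letting $\delta\to0$, we get $k_t^1(I)=k_t^2(I)$ for all $t>0$. The heat traces are equal, and so are the spectra.

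The Ricci endomorphism of a bi-invariant metric is one quarter of the Casimir operator of the adjoint representation. By \eqref{Adjoint}, it is singular for $H_1$ and positive definite for $H_2$. This proves part (1).

\begin{rem}
The smallest pair is $U(3)$ and $SO(4)\times SU(2)$, in dimension nine. The first nonzero eigenvalue of $-\Delta$ is $3$ on both sides, with multiplicity
\begin{equation*}
3^2+3^2+1^2+1^2=4^2+2^2=20.
\end{equation*}
On the left, it comes from the standard representation, the determinant and their duals. On the right, it comes from the standard representations of the two factors.
\end{rem}

\subsection{The left-invariant metrics}
On a compact group, the Laplacian of a left-invariant metric is the sum of the squares of an orthonormal frame of left-invariant vector fields. Let $\pi$ be an irreducible representation of $SU(2N)$, and let $\Gamma_\pi$ be the scalar by which the Casimir element of $SU(2N)$ acts on it. On the space of matrix coefficients of $\pi$, the Laplacian of $g_{i,c}$ acts as $\dim\pi$ copies of
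\begin{equation*}
-\Gamma_\pi-\Big(\frac1c-1\Big)\pi(C_i).
\end{equation*}
By Theorem \ref{Rep} (2) and the Peter--Weyl theorem, $g_{1,c}$ and $g_{2,c}$ are isospectral.

To tell them apart, we use their Ricci curvature. The formula is a special case of those in \cite{DAt-Zil}, and we include the short computation. Write $\mathfrak g:=\mathfrak{su}(2N)$, let $C_i$ act on $\mathfrak g$ through the adjoint representation, and set $\Gamma:=\Gamma_{\rm ad}$.

\begin{lem}
The Ricci endomorphism $\Ric_i$ of $g_{i,c}$ equals $\alpha(C_i)$ on $\mathfrak h_i$ and $\beta(C_i)$ on $\mathfrak h_i^\perp$, where
\begin{equation*}
\alpha(\gamma):=\frac{c\Gamma}4+\frac{1-c^2}{4c}\,\gamma,\qquad \beta(\gamma):=\frac\Gamma4+\frac{1-c}2\,\gamma.
\end{equation*}
\end{lem}
\begin{proof}
We drop the index $i$. For a left-invariant metric $g$ on a unimodular group and a $g$-orthonormal basis $(E_u)$, one has (\cite{Bes}, Corollary 7.38)
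\begin{equation*}
\mathrm{ric}(\xi,\xi)=-\frac12\sum_u\big|[\xi,E_u]\big|_g^2-\frac12\tr\big((\mathrm{ad}\,\xi)^2\big)+\frac14\sum_{u,v}g([E_u,E_v],\xi)^2.
\end{equation*}
Choose a basis $(\xi_u)$ adapted to $\mathfrak h\oplus\mathfrak h^\perp$ and orthonormal for the bi-invariant metric. Put $y_u:=g(\xi_u,\xi_u)\in\{c,1\}$. The structure constants $f_{uvk}:=\langle[\xi_u,\xi_v],\xi_k\rangle$ are totally antisymmetric, so the formula above becomes
\begin{equation*}
\mathrm{ric}(\xi_k,\xi_l)=\sum_{u,v}f_{uvk}f_{uvl}\,\frac{y_ky_l-(y_u-y_v)^2}{4y_uy_v}.
\end{equation*}
The matrix $\sum_{u,v}f_{uvk}f_{uvl}$ is $\Gamma$ times the identity. Restricting the sum to $\xi_u\in\mathfrak h$ gives the matrix of $C$. Since $[\mathfrak h,\mathfrak h]\subset\mathfrak h$ and $[\mathfrak h,\mathfrak h^\perp]\subset\mathfrak h^\perp$, the pairs $(u,v)$ having two, one or no member in $\mathfrak h$ contribute respectively the block diagonal matrices
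\begin{equation*}
C\oplus0,\qquad 0\oplus2C,\qquad(\Gamma-C)\oplus(\Gamma-2C).
\end{equation*}
Inserting the weights, we find that the matrix of $\mathrm{ric}$ is
\begin{equation*}
\Big[\frac C4+\frac{c^2}4(\Gamma-C)\Big]\oplus\Big[\frac{2-c}2\,C+\frac14(\Gamma-2C)\Big].
\end{equation*}
Dividing the first block by $c$ gives the endomorphism.
\end{proof}

By the lemma,
\begin{equation*}
\tr(\Ric_i^3)=\tr_{\mathfrak g}\beta(C_i)^3+\tr_{\mathfrak h_i}(\alpha^3-\beta^3)(C_i).
\end{equation*}
The first term does not depend on $i$, by Theorem \ref{Rep} (2) applied to the adjoint representation. As to the second one, \eqref{Adjoint} shows that the traces of $(C_i-2N)^k$ on $\mathfrak h_i$ for $k=0,1,2,3$ are
\begin{equation*}
N^2,\ -2N,\ 4N^2,\ -8N^3\quad(i=1),\qquad\qquad N^2,\ -2N,\ 4N^2,\ -8N\quad(i=2).
\end{equation*}
Only the cubic coefficient of $\alpha^3-\beta^3$ therefore contributes to the difference, and
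\begin{equation*}
\tr(\Ric_1^3)-\tr(\Ric_2^3)=-N(N^2-1)(1-c)^3\left[\Big(\frac{1+c}{2c}\Big)^3-1\right].
\end{equation*}
This vanishes only for $c=1$. Since $\tr(\Ric_i^3)$ is a local invariant and is constant on the group, Theorem \ref{Iso} is proved.\qed

\section{Further perspectives: other starting points and other foldings}
Formula \eqref{AnyStart} holds for every starting point. When the points of $Z_0$ are distinct, it expresses the law of the folded process as a linear combination of laws of unions $X^+\cup X^-$, indexed by the ways of sharing the points of $\phi(Z_0)$ between the two systems. The coefficients add up to one but may be negative. For $U(2)$, they are
\begin{equation*}
\frac{\cos(z_1/2)\sin(z_2/2)}{\sin((z_2-z_1)/2)}\qquad\text{and}\qquad\frac{\cos(z_2/2)\sin(z_1/2)}{\sin((z_1-z_2)/2)}.
\end{equation*}

Some assumption on $Y_0$ is indeed needed in Theorem \ref{Main}. On $U(2)$, the function $\tr(U^2)$ is the difference of the characters of highest weights $(2,0)$ and $(1,1)$, whose Casimir eigenvalues are $6$ and $2$. Hence
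\begin{equation*}
\Delta\tr(U^2)=-4\tr(U^2)-2(\tr U)^2.
\end{equation*}
The right-hand side equals $16$ at $iI$ and $8$ at $\mathrm{diag}(i,-i)$. Both matrices have the folded spectrum $\{1/2,1/2\}$, and $\mathrm{Re}\tr(U^2)$ is a function of the folded spectrum. The two folded processes thus have different laws. Since the splitting of Theorem \ref{Main} holds from $\mathrm{diag}(i,-i)$, it fails from $iI$.

Nor does every identity between invariant measures lift to trajectories. If $U$ is Haar distributed in $U(2)$, then the eigenvalues of $U^2$ are distributed as two independent uniform points of the circle (\cite{Rai}). However, the stationary Brownian motion in $U(2)$ satisfies
\begin{equation*}
\mathbb E\big[\overline{\tr(Y_0^2)}\,\tr(Y_t^2)\big]=e^{-3t}+e^{-t},
\end{equation*}
whereas two independent stationary Brownian motions on the circle with a common speed would give a single exponential.

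We leave the following question open. If two connected closed subgroups of a compact Lie group have the same dimension datum, must their Casimir operators, for the metrics induced by a bi-invariant metric, have the same spectrum in every representation?

\end{document}
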